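\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{\bf The Critical Bandwidth of the Heat Kernel Graph Laplacian:\\
Spectral Convergence and Exact Clustering\\ below the Connectivity Radius}
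\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for spectral clustering of $n$ random points on a $d$-dimensional manifold usually require the bandwidth $\sigma$ to exceed the connectivity radius $r_n$ of the sample. For the heat kernel and $d\geq 2$, we show that the true threshold is much smaller, and we determine it exactly: $\sigma_*=r_n\sqrt{d/(4\log n)}$. Below $\sigma_*$, the Fiedler vector localizes on a vanishing fraction of the data. Above $\sigma_*$, the low eigenvalues are asymptotic to those of a Neumann problem whose coefficient is an effective conductivity, and for uniform data the eigenvectors converge to Laplace-Beltrami eigenfunctions. In a planar domain with uniform data, the transition occurs at mean weighted degree one. For $d\geq 3$, it occurs at a bandwidth far below the typical distance between nearest neighbors, where the mean weighted degree tends to zero. This answers a question of Ling and Strohmer on the algebraic connectivity of random data throughout the small-bandwidth regime. As an application, we find the sharp separation threshold at which the semidefinite relaxation of ratio cuts recovers two manifolds exactly. The main step is a homogenization theorem for random networks of diverging contrast.
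\end{abstract}

\section{Introduction}

Spectral clustering, Laplacian eigenmaps and diffusion maps all start from the same graph: data points $x_i$ and $x_j$ are joined with weight $e^{-\|x_i-x_j\|^2/2\sigma^2}$, see~\cite{Von07}. The bandwidth $\sigma$ decides what these methods can see. A small bandwidth separates clusters that lie close together, but it also weakens the connections inside each cluster.

Ling and Strohmer~\cite{LS} made this tradeoff quantitative. They proved that a semidefinite programming (SDP) relaxation of ratio cuts is exact under a \emph{spectral proximity condition}, which compares the weight between clusters with the algebraic connectivity of each cluster. They verified the condition for equispaced points on lines and circles, and reached nearly minimal separation by taking $\sigma$ \emph{smaller} than the spacing of the points by a factor of order $\sqrt{\log n}$. For random data they left open how to estimate the algebraic connectivity in terms of the kernel and the bandwidth~\cite[Open Problem 4.3]{LS}.

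Much is now known when the mean degree, which is of order $n\sigma^d$, is large. Spectral convergence to a weighted Laplacian holds essentially down to the connectivity radius $r_n\asymp(\log n/n)^{1/d}$, see~\cite{GTS,GGHS}. There are convergence rates~\cite{CGT,GLV}, results for the heat kernel~\cite{DWW,CW} and for manifolds with boundary~\cite{PH}, and relative error bounds on metric measure spaces~\cite{Divol}. A second group of works treats a constant mean degree in flat space. Armstrong and Venkatraman~\cite{AV} prove spectral convergence on the giant component of a supercritical geometric graph. Caputo and Faggionato~\cite{CF} estimate the spectral gap for the weights $e^{-\|x-y\|^{\alpha}}$ at a fixed intensity, and find that for $\alpha=d$ its order changes as the intensity varies. Qualitative homogenization at a fixed intensity is proved in~\cite{Fag}.

These results do not locate the point where the method breaks down, and they do not apply when the mean degree tends to zero. The key question is therefore:
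\begin{quote}
{\em How small can the bandwidth be before the graph Laplacian stops seeing the manifold? What separation between clusters can be resolved at that bandwidth?}
\end{quote}

We show that in every dimension $d\geq2$ there is a sharp transition at
\[
\sigma_*=r_n\sqrt{\frac{d}{4\log n}}\asymp n^{-1/d}(\log n)^{\frac1d-\frac12},
\]
a quantity that can be read off from the minimal spanning tree of the data. For $d\geq 3$ it is much smaller than the spacing $n^{-1/d}$. At this bandwidth a typical point has total weight $o(1)$ to the rest of the sample, and the weights of nearby edges differ by unbounded factors. The classical formula for the eigenvalues is wrong by more than any power of $\log n$. Nevertheless, for uniform data the eigenvectors converge to the Laplace-Beltrami eigenfunctions as soon as $\sigma\geq(1+\eps)\sigma_*$. The same bandwidth governs clustering. The SDP recovers two manifolds at distance $\Delta$ if and only if $\Delta$ exceeds $r_n\max\{1,\sigma/\sigma_*\}$, up to a factor $1+o(1)$. Stopping at $\sigma\asymp r_n$ thus costs a factor $\sqrt{\log n}$ in the separation.

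Our proof draws on stochastic homogenization. Comparing two subadditive energies, one of Dirichlet type and one of Neumann type, is the method of Armstrong and Smart~\cite{AS}, see also~\cite{AKM}. Armstrong and Kuusi~\cite{AK} extended it to coefficients of large contrast $\Theta$ by combining a pigeonhole argument over scales with a div-curl argument in weak norms, and we follow their scheme. They obtain homogenization at the length $\exp(C\log^2\Theta)$. In our problem $\log\Theta$ is of order $(\log n)^{1-2/d}$, so a bound of this form is insufficient for $d\geq4$. We choose the scale differently and use a moment recursion, which requires only $\log\Theta=o(\log n)$. We understand that a polynomial length scale for continuum equations has been announced by Armstrong, Kuusi and Loher, and we claim no priority for that phenomenon. Our networks also contain nearly isolated vertices whose weights are polynomially small in $n$, and these cause the transition. A similar dichotomy between homogenization and localization is known for lattice conductances with a fixed law~\cite{Fle,FHS}.

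\subsection{Organization of our paper}
Section~\ref{s:model} describes the model. Section~\ref{s:main} presents the main theorems. Section~\ref{s:sdp} derives the threshold for exact clustering and lists open problems. All proofs are in Section~\ref{s:proofs}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\lambda_j(Z)$ for the $j$-th smallest eigenvalue of a symmetric matrix, and $1_S$ for the indicator of a set. The constants $c,C>0$ do not depend on $n$ or $\sigma$ and may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to one. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability. A factor $(\log n)^{O(1)}$ lies between $(\log n)^{-C}$ and $(\log n)^C$.

\section{Graph Laplacians of random data}\label{s:model}

\subsection{The model}
Let $\M$ be a compact, connected, smooth submanifold of a Euclidean space, of dimension $d\geq2$, with smooth and possibly empty boundary. Let $p$ be a smooth positive probability density on $\M$, and let $X=\{x_i\}_{i=1}^n$ be an i.i.d.\ sample from $p$. Define
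\[
w_{ij}:=e^{-\frac{\|x_i-x_j\|^2}{2\sigma^2}},\qquad D:=\diag(W1_n),\qquad L:=D-W,\qquad L_{\rm sym}:=D^{-\frac12}LD^{-\frac12},
\]
where $W=(w_{ij})$ and, as in~\cite{LS}, $w_{ii}=1$. The energy of $u\in\RR^n$ is
\[
\En(u):=u^{\top}Lu=\sum_{i<j}w_{ij}(u_i-u_j)^2.
\]
We regard vectors as functions on $X$, and write $f|_X=(f(x_i))_{i=1}^n$. Throughout, $\sigma=\sigma_n$ is any deterministic sequence with
\begin{equation}\label{eq:range}
0<\sigma\leq n^{-1/d}\log n.
\end{equation}
The upper end of this range already lies in the classical regime $n\sigma^d\gg\log n$.

The \emph{connectivity radius} $r_n$ is the length of the longest edge of the Euclidean minimal spanning tree of $X$. The \emph{critical bandwidth} is
\begin{equation}\label{eq:crit}
\sigma_*:=r_n\sqrt{\frac{d}{4\log n}},\qquad\text{so that}\qquad e^{-r_n^2/2\sigma_*^2}=n^{-2/d}.
\end{equation}
At this bandwidth, cutting the longest edge of the tree costs about as much as a smooth function of unit norm.

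\subsection{The effective conductivity}
Let $\eta$ be a Poisson process of intensity $\rho$ on the torus $\RR^d/\mathbb{Z}^d$. Its effective conductivity at bandwidth $\sigma$ is
\begin{equation}\label{eq:kappa}
\kappa(\rho):=\E\min_{\chi:\eta\to\RR}\ \sum_{\{x,y\}\subset\eta}e^{-\frac{\|x-y\|^2}{2\sigma^2}}\big((x-y)_1+\chi(x)-\chi(y)\big)^2,
\end{equation}
where $x-y$ denotes the shortest representative. Let $0=\mu_1<\mu_2\leq\cdots$ be the eigenvalues of the deterministic problem
\begin{equation}\label{eq:neumann}
-\Div\big(\kappa(np)\nabla f\big)=\mu\, np f\quad\text{in }\M,\qquad \frac{\partial f}{\partial\boldsymbol{n}}=0\quad\text{on }\partial\M.
\end{equation}
The choice $\chi=0$ gives $\kappa(\rho)\leq\frac12(2\pi)^{d/2}\sigma^{d+2}\rho^2$. If this upper bound is used in~\eqref{eq:neumann}, one obtains a multiple of the familiar operator $-p^{-1}\Div(p^2\nabla f)$. If $p$ is constant, then $\mu_j=\frac{\kappa(np)}{np}\nu_j$, where $\nu_j$ is the $j$-th Neumann eigenvalue of the Laplace-Beltrami operator.

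\section{The critical bandwidth and main results}\label{s:main}

\subsection{Main theorem}

\begin{theorem}[{\bf The spectrum at small bandwidths}]\label{thm:main}
Assume~\eqref{eq:range}, and fix $\eps\in(0,1)$ and $j\geq2$. With high probability the following statements hold.
\begin{itemize}
\item[(a)] {\rm (Algebraic connectivity.)}
\[
n^{-\eps}\leq\frac{\lambda_2(L)}{\min\{n^{-2/d},\,e^{-r_n^2/2\sigma^2}\}}\leq n^{\eps}.
\]
\item[(b)] {\rm (Convergence.)} If $\sigma\geq(1+\eps)\sigma_*$, then
\[
|\lambda_j(L)-\mu_j|\leq\eps\mu_j.
\]
If in addition $p$ is constant, then every unit eigenvector $u$ for $\lambda_j(L)$ satisfies $\|u-f|_X\|\leq\eps$ for some Neumann eigenfunction $f$ of the Laplace-Beltrami operator with eigenvalue $\nu_j$.
\item[(c)] {\rm (Localization.)} If $\sigma\leq(1-\eps)\sigma_*$, then
\[
\lambda_2(L)=(\log n)^{O(1)}e^{-r_n^2/2\sigma^2}.
\]
Moreover, there is a set of at most $ne^{-c\sqrt{\log n}}$ vertices outside of which every unit eigenvector for $\lambda_2(L)$ has norm at most $\eps$.
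\end{itemize}
The statements about eigenvalues also hold for $L_{\rm sym}$, provided that $p$ is replaced by $\hat p:=p\,(1+(2\pi\sigma^2)^{d/2}np)$ on the right hand side of~\eqref{eq:neumann}.
\end{theorem}

In case (c) the Fiedler vector is asymptotically orthogonal to $n^{-1/2}f|_X$ for every bounded $f$. So spectral convergence fails there, however the eigenvalues are rescaled.

\subsection{Explicit formulas}
Suppose $\M$ is the closure of a smooth domain in $\RR^d$, and let $\omega_d$ be the volume of the unit ball. Penrose~\cite{Pen99} proved that, almost surely,
\begin{equation}\label{eq:penrose}
\frac{n\omega_dr_n^d}{\log n}\longrightarrow\max\left\{\frac1{\min_{\M}p},\ \frac{2(d-1)}{d\,\min_{\partial\M}p}\right\}.
\end{equation}
Substituting this into~\eqref{eq:crit} makes the threshold deterministic.

\begin{corollary}[{\bf Sharp threshold for spectral convergence}]\label{cor:flat}
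Let $p$ be uniform on a smooth bounded domain $\M\subset\RR^d$, assume~\eqref{eq:range}, and put
\[
\sigma_c:=\frac{\sqrt d}{2}\left(\frac{2(d-1)\Vol(\M)}{d\,\omega_d}\right)^{1/d}n^{-1/d}(\log n)^{\frac1d-\frac12}.
\]
If $\liminf\sigma/\sigma_c>1$, then $\lambda_j(L)/\lambda_2(L)\to\nu_j/\nu_2$ in probability for each $j$, and the eigenvectors converge as in Theorem~\ref{thm:main}(b). If $\limsup\sigma/\sigma_c<1$, then the Fiedler vector localizes as in Theorem~\ref{thm:main}(c).
\end{corollary}

For $d=2$ the threshold reads $2\pi\sigma_c^2\,n/\Vol(\M)=1$. The left hand side is, asymptotically, the mean total weight from an interior point to all other points.

The size of $\kappa$ is governed by percolation, as the critical path analysis of Ambegaokar, Halperin and Langer~\cite{AHL} predicts. Let $\tau_c$ be the critical intensity for percolation of a Poisson process in $\RR^d$ whose points are joined when their distance is at most one.

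\begin{proposition}\label{prop:perc}
Assume~\eqref{eq:range} and $\sigma\geq cn^{-1/d}(\log n)^{1/d-1/2}$. Then, uniformly in $\rho\in[cn,Cn]$,
\[
\kappa(\rho)=(\log n)^{O(1)}\,n^{1-2/d}\exp\left(-(1+o(1))\frac{(\tau_c/\rho)^{2/d}}{2\sigma^2}\right).
\]
Hence $\mu_j=(\log n)^{O(1)}n^{-2/d}e^{-(1+o(1))r_c^2/2\sigma^2}$ for each fixed $j\geq2$, where $r_c:=(\tau_c/(n\min p))^{1/d}$.
\end{proposition}

Thus the percolation radius $r_c$ controls the algebraic connectivity above $\sigma_*$, and the connectivity radius $r_n$ controls it below $\sigma_*$.

\section{Optimality of the spectral proximity condition}\label{s:sdp}

\subsection{The threshold for exact recovery}
Consider a weighted graph on $N$ vertices with a partition $\{\Gamma_a\}_{a=1}^k$. Let $L_a$ be the Laplacian of the subgraph induced on $\Gamma_a$, and let $\delta_i$ be the total weight from vertex $i$ to the other clusters. The RatioCut-SDP is
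\begin{equation}\label{eq:sdp}
\min\ \Tr(LZ)\quad\text{s.t.}\quad Z\succeq0,\quad Z\geq0,\quad\Tr(Z)=k,\quad Z1_N=1_N.
\end{equation}
By~\cite[Theorem 3.1]{LS}, its unique minimizer is $X_{\rm rcut}:=\sum_a|\Gamma_a|^{-1}1_{\Gamma_a}1_{\Gamma_a}^{\top}$ whenever
\begin{equation}\label{eq:spc}
\max_i\delta_i<\tfrac14\min_a\lambda_2(L_a).
\end{equation}
Related sufficient conditions appear in~\cite{BDS,CY}. For two clusters there is a deterministic converse.

\begin{proposition}[{\bf A necessary condition}]\label{prop:nec}
Let $k=2$ and $|\Gamma_1|,|\Gamma_2|\geq2$. If $X_{\rm rcut}$ minimizes~\eqref{eq:sdp}, then $\max_{i\in\Gamma_2}\delta_i\leq\lambda_2(L_1)$ and $\max_{i\in\Gamma_1}\delta_i\leq\lambda_2(L_2)$.
\end{proposition}

Now take two manifolds of the same dimension $d$, with densities as in Section~\ref{s:model}. Place them in a common Euclidean space by rigid motions, which may depend on $n$, and let $\Delta$ be their distance. Draw $n$ points from each, and let $r_n^{(1)},r_n^{(2)}$ be the connectivity radii of the two samples.

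\begin{theorem}[{\bf Sharp threshold for RatioCut-SDP}]\label{thm:sdp}
Assume~\eqref{eq:range}, fix $\eps\in(0,1)$, and let
\[
\Delta_*:=\max\left\{r_n^{(1)},\ r_n^{(2)},\ 2\sigma\sqrt{\frac{\log n}{d}}\right\}.
\]
With high probability the following holds. If $\Delta\geq(1+\eps)\Delta_*$, then~\eqref{eq:spc} is satisfied and $X_{\rm rcut}$ is the unique minimizer of~\eqref{eq:sdp}. If $\Delta\leq(1-\eps)\Delta_*$, then $X_{\rm rcut}$ is not a minimizer.
\end{theorem}

So the spectral proximity condition loses nothing to first order, whatever the shapes of the two clusters. Single linkage succeeds exactly when the distance between the two samples exceeds $\max_ar_n^{(a)}$. Within the range~\eqref{eq:range}, the SDP matches this threshold precisely when $\sigma\leq(1+o(1))\max_a\sigma_*^{(a)}$, and it never improves on it to first order.

\subsection{Stochastic ball model}
For two unit disks with uniform data, \eqref{eq:penrose} gives
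\[
\Delta_*=(1+o(1))\max\left\{\sqrt{\frac{\log n}{n}},\ \sigma\sqrt{2\log n}\right\}.
\]
The first term equals $0.149$ for $n=250$ and $0.083$ for $n=1000$. The experiments in~\cite[Section 5.3]{LS} report that separations of $0.2$ and $0.1$ suffice in these two cases. They also show an upper limit on $\sigma$ that grows linearly with $\Delta$, as the second term predicts.

\subsection{Open problems}
We have excluded $d=1$, where a gap in the sample cannot be bypassed locally. Our results also leave the following questions unanswered.
\begin{open}
What is the rate of convergence in Theorem~\ref{thm:main}(b), and how do the eigenvectors behave in the window $\sigma=(1+o(1))\sigma_*$?
\end{open}
\begin{open}
What is the analog of Theorem~\ref{thm:sdp} for two-step spectral clustering? We expect it to depend on the size of the region where the clusters come close.
\end{open}

\section{Proofs}\label{s:proofs}

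\subsection{Notation and preliminaries}
We assume that $n$ is large. We use three lengths $t\ll s\ll h$:
\[
t:=n^{-1/d}(\log n)^{\frac1{2d}},\qquad s:=n^{-1/d}(\log n)^2,\qquad h\asymp n^{-1/d}(\log n)^4,
\]
where $1/h$ is a power of $4$. By~\eqref{eq:range}, a pair at distance more than $s$ has weight at most $e^{-(\log n)^2/2}$. Balls $B(x,r)$ are Euclidean balls intersected with $\M$. For small $r$ they have volume $\asymp r^d$.

A point of $\M$ is a \emph{hole} if no sample point lies within distance $t$ of it. A sample point is \emph{clear} if no hole lies within distance $s$ of it.

\begin{lemma}\label{lem:geo}
With probability at least $1-1/n$, the following hold for all $x\in\M$.
\begin{itemize}
\item[(G1)] $B(x,h)$ contains at most $Cnh^d$ sample points, and $B(x,h/4)$ contains a clear one.
\item[(G2)] Any two clear points in $B(x,10dh)$ are joined by a chain of distinct sample points in $B(x,Ch)$ with steps at most $3t$.
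\item[(G3)] Every chain of non-clear sample points with steps at most $s$ has diameter at most $h$.
\item[(G4)] $c(\log n/n)^{1/d}\leq r_n\leq s$.
\end{itemize}
Moreover, w.h.p.\ at most $ne^{-c\sqrt{\log n}}$ sample points are not clear. The lemma also holds for a Poisson process of intensity $\rho\asymp n$ on the torus, with $t/2$ in place of $t$.
\end{lemma}

\begin{proof}
Let $H=\lceil\log n\rceil$, let $C_1$ be a large constant, and take a maximal $t/2$-separated net of $\M$. Suppose a ball of radius $C_1h$ contains $H$ holes that are more than $2t$ apart. The nearest net points are then the centers of $H$ disjoint empty balls of radius $t/2$. There are at most $Cn(\log n)^{CH}$ choices for these net points, and each choice has probability at most $e^{-cHnt^d}=e^{-cH\sqrt{\log n}}$. So, with probability at least $1-n^{-2}$, the holes in every ball of radius $C_1h$ are covered by $H$ balls of radius $2t$ centered at holes.

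Near $x$, the non-clear points are then covered by $H$ balls of radius $2s$. A chain as in (G3) therefore stays within $CHs=o(h)$ of its starting point. This proves (G3). The concentric balls of radius $3s$ have too little volume to cover $B(x,h/8)$. An uncovered point is not a hole, and the sample point nearest to it is clear. The count in (G1) follows from Chernoff's bound and a union bound over the net.

For (G2), use a chart with bounded bi-Lipschitz constant that maps a neighborhood of $B(x,10dh)$ onto a convex set of diameter $O(h)$ and volume at least $ch^d$. Such a chart also exists at the boundary. Pick $\zeta$ uniformly in this set. The segment from a clear point to $\zeta$ meets a given one of the $H$ small balls with probability at most $C(t/s)^{d-1}$. Since $d\geq2$ and $Ht/s\to0$, some $\zeta$ gives a curve between the two clear points that contains no hole. Discretize the curve with steps at most $t$, move each point to its nearest sample point, and erase loops.

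By another union bound, every point of $\M$ is within $s/3$ of the sample, and so $r_n\leq s$. For the lower bound, let $r=c(\log n/n)^{1/d}$ with $c$ small, and take $\asymp n/\log n$ disjoint balls of radius $2r$. Consider the event that a ball contains exactly one sample point, and that this point is within $r$ of the center. For a Poisson sample of mean size $n$, these events are independent and each has probability at least $n^{-1/2}$. So one of them occurs except with probability $e^{-n^{1/3}}$. Conditioning on the sample size multiplies this bound by $O(\sqrt n)$.

Finally, $x_1$ fails to be clear with probability at most $C(s/t)^de^{-cnt^d}$, and Markov's inequality bounds the number of non-clear points. The proof on the torus is the same.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:geo}. Note that $t=o(r_n)$. Put
\[
\Lambda:=(\log n)^{20d}e^{9t^2/2\sigma^2},\qquad\Lambda_*:=(\log n)^{20d}e^{r_n^2/2\sigma^2}.
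\]
Take a partition of unity $\{\theta_\beta\}$ on $\M$, subordinate to balls of radius $2h$ with bounded overlap, such that $\|\nabla\theta_\beta\|\leq C/h$. Choose a clear point $y_\beta$ in each ball, and define the interpolation
\[
\tilde u:=\sum_\beta u(y_\beta)\theta_\beta.
\]
Let $\En_x(u)$ be the energy of the pairs in $B(x,Ch)$ at distance at most $s$. Applying Cauchy-Schwarz along the chains in (G2) gives
\begin{equation}\label{eq:local}
h^2\|\nabla\tilde u(x)\|^2+|\tilde u(x)-u(y)|^2\leq\Lambda\,\En_x(u)\qquad\text{for every clear }y\in B(x,10dh).
\end{equation}
From an arbitrary sample point $y$, follow the minimal spanning tree until a clear point is reached. By (G3) and (G4) this happens within distance $2h$. Hence $|\tilde u(x)-u(y)|^2\leq C\Lambda_*\En_x(u)$ for all sample points $y\in B(x,h)$.

Since $\int\En_x(u)\,dx\leq Ch^d\En(u)$, we obtain
\begin{equation}\label{eq:crude}
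\int_\M\|\nabla\tilde u\|^2\leq C\Lambda h^{d-2}\En(u).
\end{equation}
For $g\in C^1(\M)$, write $u_i-g(x_i)=(u_i-\tilde u(x))+(\tilde u(x)-g(x))+(g(x)-g(x_i))$. Square, average over $x\in B(x_i,h)$, and sum over $i$ using (G1). This gives
\begin{equation}\label{eq:mass}
\sum_i|u_i-g(x_i)|^2\leq Cnh^d\Lambda_*\En(u)+Cn\|\tilde u-g\|_{L^2}^2+Cnh^2\|\nabla g\|_\infty^2.
\end{equation}
If the sum is restricted to clear points, then $\Lambda_*$ may be replaced by $\Lambda$.

\subsection{Proof of Theorem~\ref{thm:main}(a) and (c)}
Let $\gamma:=r_n^2/2\sigma^2$, so that $\Lambda=(\log n)^{20d}e^{o(\gamma)}$.

\paragraph{Step 1: Upper bounds.}
A nonconstant coordinate function on $\M$ has sample variance at least $c$ w.h.p. By (G1) its energy is at most $(\log n)^Cnh^2$. Hence $\lambda_2(L)\leq(\log n)^Cn^{-2/d}$.

The graph formed by the pairs at distance less than $r_n$ is disconnected. By (G1), (G2) and the connectedness of $\M$, all clear points lie in one component. Let $S$ be another component. By (G3) it has diameter at most $h$, so $|S|\leq n/2$. The weight from a point of $S$ to $S^c$ is at most
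\[
Cnh^de^{-\gamma}+ne^{-h^2/2\sigma^2}\leq(\log n)^Ce^{-\gamma}.
\]
Testing with the centered indicator of $S$ gives $\lambda_2(L)\leq(\log n)^Ce^{-\gamma}$.

\paragraph{Step 2: The lower bound.}
Let $g$ be the mean of $\tilde u$. By~\eqref{eq:mass}, the Poincar\'e inequality on $\M$ and~\eqref{eq:crude},
\begin{equation}\label{eq:lower}
\lambda_2(L)^{-1}\leq(\log n)^C\big(e^{\gamma}+n^{2/d}\Lambda\big),\qquad
\sum_{x_i\text{ clear}}|u_i-g|^2\leq(\log n)^Cn^{2/d}\Lambda\,\En(u).
\end{equation}
If $\gamma\leq2\log n$, then $\Lambda=n^{o(1)}$. If $\gamma>2\log n$, then $n^{2/d}\Lambda\leq e^\gamma$. This proves (a).

\paragraph{Step 3: Localization.}
If $\sigma\leq(1-\eps)\sigma_*$, then $\gamma\geq(1-\eps)^{-2}\frac2d\log n$, and so $n^{2/d}\Lambda\leq n^{-c}e^\gamma$. This gives the eigenvalue estimate in (c). For a unit Fiedler vector $u$, the second sum in~\eqref{eq:lower} is then $o(1)$. Since $\sum_iu_i=0$ and only $o(n)$ points are not clear, Cauchy-Schwarz gives $n|g|=o(\sqrt n)$. Therefore $\sum_{x_i\text{ clear}}u_i^2=o(1)$, which proves (c). \qed

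\subsection{Homogenization at diverging contrast}\label{ss:hom}

By (G4), the hypothesis of Theorem~\ref{thm:main}(b) can hold only if $\sigma\geq cn^{-1/d}(\log n)^{1/d-1/2}$. We assume this in Sections~\ref{ss:hom} and~\ref{ss:glue}. Then $\log\Lambda\leq C(\log n)^{1-1/d}$. The integer $K:=\lceil\sqrt{\log\Lambda\,\log n}\,\rceil$ therefore satisfies
\begin{equation}\label{eq:K}
K/\log\Lambda\to\infty,\qquad4^K=n^{o(1)}.
\end{equation}

\subsubsection{Two cell problems}
Let $\eta$ be a Poisson process on the torus with intensity $\rho\in[cn,Cn]$, and let $\mathcal{G}$ be the event that (G1)--(G4) hold for $\eta$. In this subsection we \emph{measure lengths in units of $h$}, so the torus consists of $h^{-d}$ unit cells $z+[0,1)^d$.

An \emph{edge} is a pair of points at distance at most $s/h<1$. It keeps its weight $w_e$. Orient each edge arbitrarily, and write $\nabla_eu=u(e^+)-u(e^-)$ and $\vec e=e^+-e^-$. We say $e\in Q$ if the midpoint of $e$ lies in $Q$.

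In each cell $z$, choose a clear point $x_z$, called its \emph{anchor}. For each coordinate direction $\alpha$, choose a simple path from $x_z$ to the anchor of the next cell in that direction. We require the path to stay within distance $C$ of $z$ and to have at most $(\log n)^{5d}$ steps, each of length at most $3t/h$. Choices are made lexicographically. If an anchor or a path does not exist, the path is taken to be empty. The construction commutes with integer translations and has a bounded range of dependence. On $\mathcal{G}$, all anchors and paths exist.

Let $J_e\in\RR^d$ be the vector whose $\alpha$-th entry is the signed number of times that the paths of direction $\alpha$ traverse $e$. On $\mathcal{G}$, these paths form closed loops around the torus, and so
\begin{equation}\label{eq:divfree}
\sum_eJ_e\nabla_e\chi=0\qquad\text{for all }\chi:\eta\to\RR.
\end{equation}
For a cube $Q$ made of cells, define the mean energy, mean flux and mean gradient
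\[
\Eb_Q(u):=\frac1{|Q|}\sum_{e\in Q}w_e(\nabla_eu)^2,\quad
F_Q(u):=\frac1{|Q|}\sum_{e\in Q}w_e(\nabla_eu)\,\vec e,\quad
G_Q(u):=\frac1{|Q|}\sum_{e\in Q}J_e\nabla_eu.
\]
A point is \emph{interior} to $Q$ if its distance to $Q^c$ exceeds $1$. Define positive semidefinite $d\times d$ matrices $A(Q)$ and $B(Q)$ by
\begin{align*}
\xi^\top A(Q)\xi&:=\min\big\{\Eb_Q(u):\ u(x)=\xi\cdot x\text{ at all points not interior to }Q\big\},\\
\xi^\top B(Q)\xi&:=\max_v\big\{2\,\xi\cdot G_Q(v)-\Eb_Q(v)\big\}.
\end{align*}
Let $u_Q^\xi$ and $v_Q^\xi$ be optimizers that depend linearly on $\xi$. By truncating the minimizers for the coordinate vectors, we may assume $|u^\xi_Q(x)-\xi\cdot x|\leq C\|\xi\|\,|Q|^{1/d}$.

The trace of $A(Q)$ is at most the average number of edges per cell. The trace of $B(Q)$ is at most $|Q|^{-1}\sum_{e\in Q}\|J_e\|^2/w_e$. Hence, for each fixed $q$,
\begin{equation}\label{eq:apriori}
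\E(\Tr A(Q))^q\leq\Lambda^q,\qquad\Tr B(Q)\leq\Lambda.
\end{equation}

\begin{lemma}\label{lem:cell}
\begin{itemize}
\item[(i)] $F_Q(u_Q^\xi)=A(Q)\xi$, $\ G_Q(v_Q^\xi)=B(Q)\xi$, and $\Eb_Q(v_Q^\xi)=\xi^\top B(Q)\xi$.
\item[(ii)] For all $v$, $\|G_Q(v)\|^2\leq\|B(Q)\|\,\Eb_Q(v)$. If $u$ is harmonic at the interior points of $Q$, then $\|F_Q(u)\|^2\leq\|A(Q)\|\,\Eb_Q(u)$.
\item[(iii)] If $Q$ is partitioned into equal cubes $Q'$, then
\[
\avg_{Q'}\Eb_{Q'}(u_Q^\xi-u_{Q'}^\xi)=\xi^\top\Big(\avg_{Q'}A(Q')-A(Q)\Big)\xi,
\]
and the same identity holds with $(v,B)$ in place of $(u,A)$. In particular, $A(Q)\preceq\avg A(Q')$ and $B(Q)\preceq\avg B(Q')$.
\item[(iv)] Let $Q$ have side $R\geq C$, and let $2Q$ be its concentric double. If the anchors and paths near $Q$ exist and~\eqref{eq:local} holds, then
\[
\Big\|\frac1{|Q|}\int_Q\nabla\tilde v-G_Q(v)\Big\|^2\leq\frac{C\Lambda}{R}\,\Eb_{2Q}(v).
\]
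\end{itemize}
\end{lemma}

\begin{proof}
Write $\Eb_Q(\cdot,\cdot)$ for the bilinear form. The first order condition for $v_Q^\xi$ is $\xi\cdot G_Q(v)=\Eb_Q(v,v_Q^\xi)$ for all $v$. Every edge at an interior point belongs to $Q$. So for harmonic $u$ we have $\xi\cdot F_Q(u)=\Eb_Q(u,\xi\cdot x)=\Eb_Q(u,u_Q^\xi)$. These two identities and Cauchy-Schwarz give (i) and (ii).

The functions $u_{Q'}^\xi$ glue to an admissible function for $Q$, which agrees with $u_{Q'}^\xi$ on the edges of $Q'$. The first identity in (iii) is then the Pythagorean theorem. For the second, take $v=v_Q^\xi$ in
\[
2\xi\cdot G_{Q'}(v)-\Eb_{Q'}(v)=\xi^\top B(Q')\xi-\Eb_{Q'}(v-v_{Q'}^\xi)
\]
and average over $Q'$.

For (iv), fix a direction $\alpha$ and split $Q$ into rows of cells in that direction. The integral of $\partial_\alpha\tilde v$ over a row is the difference of the averages of $\tilde v$ on its two end faces. By~\eqref{eq:local}, we may replace these averages by the values of $v$ at the anchors at the two ends. The resulting difference is the sum of the increments of $v$ along the paths of the row. The sum over all rows differs from $\sum_{e\in Q}(J_e)_\alpha\nabla_ev$ only through edges within distance $C$ of $\partial Q$. The total error is thus at most $C\sum_z(\Lambda\En_z(v))^{1/2}$, where $z$ ranges over the $O(R^{d-1})$ cells near $\partial Q$. Now apply Cauchy-Schwarz.
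\end{proof}

Let $Q_l:=[0,4^l)^d$. By the symmetries of the cube, $\E A(Q_l)=a_lI_d$ for a scalar $a_l$. Put $b_l:=\|\E B(Q_l)\|$. By (iii), both sequences are nonincreasing.

\begin{lemma}\label{lem:sandwich}
For $0\leq l\leq K$, we have $(1-o(1))\,b_l^{-1}\leq h^{d-2}\kappa(\rho)\leq(1+o(1))\,a_l$. In particular, $a_l,b_l\in[\frac1{2\Lambda},\Lambda]$.
\end{lemma}

\begin{proof}
In the present units, $h^{d-2}\kappa(\rho)$ is the expected minimal energy per cell of $u(x)=\xi\cdot x+\chi(x)$, where $\xi$ is the first coordinate vector. Tile the torus by cubes $Q$ of side $4^l$. On $\mathcal{G}$, the paths of the first direction form $h^{1-d}$ loops, and $u$ increases by $1/h$ along each. So $\avg_Q\xi\cdot G_Q(u)=1$. The definition of $B$, applied to $\xi/b_l$, gives
\[
\avg_Q\Eb_Q(u)\geq2b_l^{-1}1_{\mathcal{G}}-b_l^{-2}\avg_Q\xi^\top B(Q)\xi .
\]
Taking expectations proves the first inequality. For the second, glue the functions $u_Q^\xi$. The pairs that are not edges contribute at most $n^Ce^{-(\log n)^2/2}=o(1/\Lambda)$ in expectation, which is negligible by the first inequality and~\eqref{eq:apriori}.
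\end{proof}

\subsubsection{The two cell problems agree}
So far the product $a_lb_l$ could be as large as $\Lambda^2$. The next result is the main step of the paper.

\begin{proposition}\label{prop:hom}
Uniformly in $\rho\in[cn,Cn]$, we have $a_Kb_K\to1$. Hence $\kappa(\rho)=(1+o(1))h^{2-d}a_K$.
\end{proposition}

\begin{proof}
It suffices to treat an arbitrary sequence $\rho=\rho_n$. By monotonicity and Lemma~\ref{lem:sandwich}, we only need to find $m\leq K$ with $a_mb_m\leq1+o(1)$.

\paragraph{Step 1: Choice of the scale.}
Let $\vartheta_l:=\log_4\big(\E\Tr A(Q_l)\cdot\E\Tr B(Q_l)\big)$, so that $-1\leq\vartheta_l\leq2\log\Lambda$. Put $\delta:=\sqrt{\log\Lambda/K}$, which tends to zero. Let $m$ maximize $\vartheta_l+\delta l$ over $0\leq l\leq K$. Comparing with $l=K$ gives $K-m\leq3\delta^{-1}\log\Lambda=3\delta K$. So $m/\log\Lambda\to\infty$, and $R:=4^m$ exceeds every fixed power of $\Lambda$.

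Let $T_l$ denote either $\Tr A(Q_l)$ or $\Tr B(Q_l)$. Both means are nonincreasing in $l$, so the choice of $m$ gives
\begin{equation}\label{eq:flat}
\E T_m\leq\E T_l\leq4^{\delta(m-l)}\E T_m\qquad\text{for all }0\leq l\leq m.
\end{equation}

\paragraph{Step 2: Moment bounds that do not depend on the contrast.}
We claim that for each fixed integer $q\geq1$, with $l_q:=\lceil\frac{qm}{2(q+1)}\rceil$,
\begin{equation}\label{eq:moments}
\E T_l^q\leq C_q\big(4^{\delta(m-l)}\E T_m\big)^q\qquad\text{for }l_q\leq l\leq m.
\end{equation}
For $q=1$ this is~\eqref{eq:flat}. Let $q\geq2$. The $4^d$ subcubes of $Q_{l+1}$ can be grouped into pairs at distance $4^l$, and the two members of a pair are independent once $l\geq C$. Let $T_l'$ be an independent copy of $T_l$. By Lemma~\ref{lem:cell}(iii) and convexity,
\[
\E T_{l+1}^q\leq\E\Big(\frac{T_l+T_l'}2\Big)^q\leq\frac12\E T_l^q+\E T_l\cdot\E T_l^{q-1}.
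\]
Here we used that $\E T^i\,\E T^{q-i}\leq\E T\,\E T^{q-1}$ for $0<i<q$, by log-convexity of moments. Iterate this inequality from $l_{q-1}$, and use the claim for $q-1$:
\[
\E T_l^q\leq2^{-(l-l_{q-1})}\Lambda^q+C_{q-1}\sum_{i\geq1}2^{1-i}\big(4^{\delta(m-l+i)}\E T_m\big)^q.
\]
The series converges geometrically because $\delta\to0$. For $l\geq l_q$, the first term is at most $(\E T_m)^q$, because $(l_q-l_{q-1})/\log\Lambda\to\infty$ and $\E T_m\geq1/(2\Lambda)$. This proves~\eqref{eq:moments}.

Divide $Q_m$ into $4^{di}$ equal cubes, and call them the cubes of \emph{level} $i$. By~\eqref{eq:moments} with $q=16d$, for $i\leq m/2$ the largest trace among them has mean at most $C4^{(1/16+\delta)i}\E T_m$. Multiply by $4^{-i/8}$ and sum over $i$. We obtain a random variable $\Xi$ with $\E\Xi\leq C$ such that
\begin{equation}\label{eq:max}
\frac{\|A(Q)\|}{a_m}+\frac{\|B(Q)\|}{b_m}\leq4^{i/8}\,\Xi\qquad\text{for all cubes $Q$ of level }i\leq m/2.
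\end{equation}

\paragraph{Step 3: Weak convergence of the flux and the gradient.}
Let $\xi$ be a unit vector with $\E B(Q_m)\xi=b_m\xi$, and put
\[
u:=u_{Q_m}^\xi,\qquad v:=b_m^{-1}v_{Q_m}^\xi,\qquad\text{so that}\qquad\E\Eb_{Q_m}(u)=a_m,\quad\E\Eb_{Q_m}(v)=b_m^{-1}.
\]
Fix $i_0\geq1$, and let $U:=(4^{-i_0},1-4^{-i_0})^d$. For $i_0\leq i\leq i_*:=\lfloor m/2\rfloor$, define step functions on $\RR^d$ that vanish outside $U$ by
\[
f_i:=a_m^{-1}F_Q(u)-\xi,\qquad g_i:=G_Q(v)-\xi\qquad\text{on }R^{-1}Q,
\]
where $Q$ ranges over the cubes of level $i$ in $R\overline U$. By Lemma~\ref{lem:cell}(ii) and~\eqref{eq:max},
\begin{equation}\label{eq:growth}
\max_{i_0\leq i\leq i_*}4^{-i/16}\big(\|f_i\|_{L^2}+\|g_i\|_{L^2}\big)=O_P(1).
\end{equation}

We next show that $\|f_i\|_{L^2}+\|g_i\|_{L^2}=o_P(1)$ for each fixed $i$. Let $Q$ have level $i$, and let $\widehat A$ be the average of $A$ over its subcubes of level $i+i'$, with $i'$ fixed. The matrix $\widehat A-A(Q)$ is positive semidefinite, and by~\eqref{eq:flat} its expected trace is $o(a_m)$. Also $\E\widehat A=(1+o(1))a_mI_d$. Only adjacent subcubes are dependent, so~\eqref{eq:moments} gives $\E\|\widehat A-\E\widehat A\|^2\leq C4^{-di'}a_m^2$ for large $n$. Since $i'$ is arbitrary, $A(Q)=a_mI_d+o_P(a_m)$. In the same way, $B(Q)=\E B(Q_m)+o_P(b_m)$.

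Lemma~\ref{lem:cell}(iii) and~\eqref{eq:flat} give $\Eb_Q(u-u_Q^\xi)=o_P(a_m)$ and $\Eb_Q(b_mv-v_Q^\xi)=o_P(b_m)$. By Lemma~\ref{lem:cell}(i) and (ii),
\[
F_Q(u)=A(Q)\xi+o_P(a_m),\qquad G_Q(b_mv)=B(Q)\xi+o_P(b_m).
\]
This proves the assertion for fixed $i$.

If $f$ has mean zero on each cube of a grid of mesh $\varsigma\leq1$, then
\begin{equation}\label{eq:frac}
\|f\|_{H^{-1/4}(\RR^d)}\leq C\varsigma^{1/4}\|f\|_{L^2}.
\end{equation}
This follows by duality, since on each such cube $P$ a test function $\psi$ with mean $\psi_P$ satisfies
\[
\int_P|\psi-\psi_P|^2\leq C\varsigma^{1/2}\int_P\int_P\frac{|\psi(x)-\psi(y)|^2}{\|x-y\|^{d+1/2}}\,dx\,dy.
\]
The difference $f_{i+1}-f_i$ has mean zero on the grid of mesh $4^{-i}$. So~\eqref{eq:growth} and~\eqref{eq:frac} give $\|f_{i_*}-f_i\|_{H^{-1/4}}\leq4^{-i/8}O_P(1)$, uniformly in $i$. The same holds for $g$. Letting first $n$ and then $i$ tend to infinity, we conclude that
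\begin{equation}\label{eq:weak}
\|f_{i_*}\|_{H^{-1/4}}+\|g_{i_*}\|_{H^{-1/4}}=o_P(1).
\end{equation}

\paragraph{Step 4: The function $v$ is close to affine.}
We now work on $\mathcal{G}$. Let $Y(y):=R^{-1}\tilde v(Ry)$ and $Y_0(y):=Y(y)-\xi\cdot y$. Add a constant to $v$ so that $Y_0$ has mean zero on $U$. By~\eqref{eq:local}, $\|Y\|_{H^1(U)}=O_P(\Lambda)$.

The cubes of level $i_*$ have side $\asymp\sqrt R$. By Lemma~\ref{lem:cell}(iv), the averages of $1_U\nabla Y_0$ on the rescaled cubes differ from $g_{i_*}$ by $O_P(\Lambda R^{-1/4})$ in $L^2$. By~\eqref{eq:frac}, $1_U\nabla Y_0$ differs from these averages by $O_P(\Lambda R^{-1/8})$ in $H^{-1/4}$. Together with~\eqref{eq:weak}, this gives $\|1_U\nabla Y_0\|_{H^{-1/4}}=o_P(1)$.

Ne\v{c}as' inequality $\|Y_0\|_{L^2(U)}\leq C\|\nabla Y_0\|_{H^{-1}(U)}$ for functions of mean zero~\cite[Chapter IV]{BF} now gives $\|Y_0\|_{L^2(U)}=o_P(1)$. For fixed $\zeta\in C_c^\infty(U)$, both $\zeta Y_0$ and $\nabla(\zeta Y_0)=\zeta\nabla Y_0+Y_0\nabla\zeta$ are then $o_P(1)$ in $H^{-1/4}(\RR^d)$. By Plancherel's theorem,
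\begin{equation}\label{eq:strong}
\|\zeta Y_0\|_{H^{3/4}}=o_P(1).
\end{equation}

We also need to control $v$ at points that are not clear. By~\eqref{eq:divfree}, $v$ is harmonic at the interior points of $Q_m$. Consider a component, meeting $RU$, of the graph induced on the non-clear points. It has diameter at most $1$ by (G3). It has outside neighbors by (G4), and all of them are clear. By the maximum principle, the values of $v$ on the component lie between its values at these neighbors. Thus~\eqref{eq:local} gives
\begin{equation}\label{eq:all}
|v(y)-\tilde v(x)|^2\leq\Lambda\,\En_x(v)\qquad\text{for \emph{all} }y\in\eta\cap RU\text{ and }\|x-y\|\leq2d.
\end{equation}

\paragraph{Step 5: The div-curl argument.}
Fix $\phi\in C_c^\infty(U)$ with $0\leq\phi\leq1$, and let $\phi_R:=\phi(\cdot/R)$. Write $\bar v_e$ and $\bar\phi_e$ for the averages of $v$ and $\phi_R$ over the two ends of $e$. Then $\nabla_e(\phi_Rv)=\bar\phi_e\nabla_ev+\bar v_e\nabla_e\phi_R$. Since $u$ is harmonic on the support of $\phi_R$,
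\begin{equation}\label{eq:divcurl}
S:=R^{-d}\sum_ew_e(\nabla_eu)\,\bar v_e\nabla_e\phi_R=-R^{-d}\sum_ew_e\bar\phi_e\nabla_eu\,\nabla_ev,
\qquad|S|\leq\sqrt{\Eb_{Q_m}(u)\Eb_{Q_m}(v)}.
\end{equation}
For an edge $e$ in a cube $Q$ of level $i_*$, we replace $\bar v_e\nabla_e\phi_R$ by $\vec e\cdot\avg_{R^{-1}Q}(Y\nabla\phi)$. Both vanish unless $R^{-1}Q$ is close to the support of $\phi$. Since $\nabla_e\phi_R=R^{-1}\vec e\cdot\nabla\phi(y)+O(R^{-3/2})$ for $y\in R^{-1}Q$, the error is at most
\[
CR^{-1}\avg_Q|\bar v_e-\tilde v|+CR^{-1/2}\avg_{R^{-1}Q}|Y|.
\]
There are at most $\Lambda$ edges per cell. So, by~\eqref{eq:all} and the Poincar\'e inequality for $\tilde v$ on each $Q$, the squares of these errors sum to $O_P(\Lambda^CR^{d-1})$. By Cauchy-Schwarz and $w_e\leq1$, the replacement changes $S$ by $O_P(\Lambda^CR^{-1/2})=o_P(a_m)$. Hence
\[
\frac{S}{a_m}=\int(\xi+f_{i_*})\cdot Y\nabla\phi+o_P(1)=\int(\xi\cdot y)\,\xi\cdot\nabla\phi\,dy+o_P(1)=-\int\phi+o_P(1),
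\]
where the second equality uses~\eqref{eq:weak} and~\eqref{eq:strong}.

The upper bound for $|S|$ in~\eqref{eq:divcurl} has expectation at most $\sqrt{a_m/b_m}$. Therefore $\liminf(a_mb_m)^{-1/2}\geq\int\phi$. By taking $i_0$ large, we can make $\int\phi$ arbitrarily close to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{ss:glue}
We return to the original units of length.

\paragraph{Step 1: The continuum problem.}
Regard $a_K=a_K(\rho)$ as a function of the intensity, and set
\[
\sa(x):=h^{2-d}a_K(np(x)),\qquad\D(f,g):=\int_\M\sa\,\nabla f\cdot\nabla g,\qquad\D(f):=\D(f,f).
\]
By Proposition~\ref{prop:hom} and the min-max principle, replacing $\kappa(np)$ by $\sa$ in~\eqref{eq:neumann} changes the eigenvalues by a factor $1+o(1)$. We make this replacement. Since $\frac1{2\Lambda}\leq h^{d-2}\sa\leq\Lambda$, we have $\mu_j\leq C\Lambda h^{2-d}/n$.

Conditioning on the number of points near $Q_K$ gives $a_K(\rho)=\E\Psi(P)$. Here $0\leq\Psi(k)\leq k^2$, the function $\Psi$ does not depend on $\rho$, and $P$ is a Poisson variable whose mean is proportional to $\rho$ and of size $n^{o(1)}$. Derivatives of $\E\Psi(P)$ with respect to the mean are expectations of finite differences of $\Psi$. It follows that $\|\nabla\log\sa\|_{C^1}\leq n^{o(1)}$.

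Let $\V$ be the span of the eigenfunctions with eigenvalue at most $\bar\mu:=\Lambda^5h^{2-d}/n$. Comparison with the Laplace-Beltrami operator and Weyl's law give $\dim\V=n^{o(1)}$. Each of these eigenfunctions solves the Neumann problem
\[
-\Div\nabla f=\nabla\log\sa\cdot\nabla f+(\mu np/\sa)f,
\]
whose coefficients have $C^1$ norm at most $n^{o(1)}$. The Schauder estimate~\cite[Chapter 6]{GT} gives $\|f\|_{C^{2,1/2}}\leq n^{o(1)}\|f\|_{C^{1,1/2}}$. By interpolation, $\|f\|_{C^{1,1/2}}\leq C\|f\|_{C^{2,1/2}}^{\theta}\|f\|_{L^2}^{1-\theta}$ for some $\theta=\theta(d)<1$. Consequently, for all $f\in\V$,
\begin{equation}\label{eq:reg}
\|f\|_{C^2}\leq n^{o(1)}\|f\|_{L^2},\qquad\|\nabla f\|_{C^1}^2\leq n^{o(1)}h^{d-2}\D(f).
\end{equation}
The second bound follows from the first by subtracting the mean. The empirical Gram matrix of an $L^2(p)$-orthonormal basis of $\V$ has expected squared Frobenius distance at most $n^{-1+o(1)}$ from the identity. So w.h.p.
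\begin{equation}\label{eq:gram}
\|f|_X\|^2=(1+o(1))\,n\int_\M f^2p\qquad\text{uniformly in }f\in\V.
\end{equation}

\paragraph{Step 2: Covering most of $\M$ by good cubes.}
Let $\varrho:=n^{-1/(2d)}$. Fix a smooth triangulation of $\M$, and cut each simplex by a grid of mesh $\varrho$. The resulting pieces have diameter $O(\varrho)$, and the $r$-neighborhood of their boundaries has volume $O(r/\varrho)$. Project each piece orthogonally onto the tangent plane at one of its points. This changes distances and volumes by a factor $1+O(\varrho^2)$. Since $s/\sigma\leq(\log n)^C$, it changes the weights of pairs at distance at most $2s$ by a factor $1+o(1)$.

Let $\ell:=4^{K'}h$, where $4^{K'}\asymp n^{1/(10d^2)}$. Tile each tangent plane by cubes $Q$ of side $\ell$, and keep those for which $2Q$ lies in the projected piece. We identify these cubes with their preimages in $\M$. They cover all but $O(\ell/\varrho)\leq n^{-c}$ of the volume. Let $x_Q$ be the center of $Q$, and let $\rho_Q:=np(x_Q)$. In total variation, the projected sample in $2Q$ is within $C\ell^d+Cn\ell^d\varrho\leq n^{-c}$ of a Poisson process of intensity $\rho_Q$. The first term comes from Poisson approximation of the binomial count, and the second from the variation of the intensity.

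Apply the construction of Section~\ref{ss:hom} to the projected points in $2Q$. Its anchors are clear in $\M$ as well, because the flat model uses $t/2$ in place of $t$. Call $Q$ \emph{good} if the anchors and paths near $Q$ exist and
\begin{equation}\label{eq:good}
\|A(Q)\|\leq(1+\eps_n)\,a_K(\rho_Q),\qquad\|B(Q)\|\leq(1+\eps_n)/a_K(\rho_Q).
\end{equation}
The matrices $A(Q)$ and $B(Q)$ are dominated by their averages over the subcubes of side $4^Kh$. By~\eqref{eq:apriori} and~\eqref{eq:K}, the entries of these averages have variance at most $C\Lambda^24^{-d(K'-K)}\leq n^{-c}$. Proposition~\ref{prop:hom} and Chebyshev's inequality show that, for a suitable $\eps_n\to0$, each cube is good with probability at least $1-n^{-c}$. By Markov's inequality, w.h.p.\ the good cubes cover all but $n^{-c}$ of the volume of $\M$.

For $f\in\V$, let $\xi_Q$ be the gradient of $f$ at $x_Q$ in the projected coordinates. By~\eqref{eq:reg},
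\begin{equation}\label{eq:riemann}
\sum_{Q\text{ good}}\ell^d\,\sa(x_Q)\|\xi_Q\|^2\leq(1+o(1))\D(f).
\end{equation}

\paragraph{Step 3: From functions to vectors.}
For $f\in\V$, define $u_f\in\RR^n$ by adding to $f|_X$ the correction $u_Q^{\xi_Q}(x)-\xi_Q\cdot x$ on each good cube, expressed in the original units. The map $f\mapsto u_f$ is linear, and the corrections are at most $C\ell\|\nabla f\|_\infty$. So~\eqref{eq:reg} and~\eqref{eq:gram} give $\|u_f-f|_X\|\leq n^{-c}\|f|_X\|$. We estimate $\En(u_f)$ in three parts.

On the edges of a good cube, $u_f=u_Q^{\xi_Q}+(f-\xi_Q\cdot x)$. By~\eqref{eq:good} and~\eqref{eq:riemann}, the first terms have total energy at most $(1+o(1))\D(f)$. The second terms have increments at most $Ch\ell\|\nabla f\|_{C^1}$, and there are $n^{1+o(1)}$ edges. By~\eqref{eq:reg}, their total energy is at most $n^{-c}\D(f)$.

Any other pair at distance at most $s$ lies within $h$ of the uncovered set or of the boundary of a cube, and the correction vanishes at both of its ends. By (G1) there are at most $n^{1-c}$ such pairs. They contribute at most $Cn^{1-c}h^2\|\nabla f\|_\infty^2=o(\D(f))$.

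The pairs at distance more than $s$ contribute at most $Cn^2e^{-(\log n)^2/2}\|\nabla f\|_\infty^2=o(\D(f))$. Thus $\En(u_f)\leq(1+o(1))\D(f)$ on $\V$, and the min-max principle gives
\begin{equation}\label{eq:upper}
\lambda_i(L)\leq(1+o(1))\mu_i,\qquad i\leq j.
\end{equation}

\paragraph{Step 4: From vectors to functions.}
For $u\in\RR^n$, let $f=f_u$ be the $L^2(p)$-orthogonal projection of $\tilde u$ onto $\V$. Since $\V$ is spanned by eigenfunctions, $\D(f)=\D(f,\tilde u)$. In this integral, discard the uncovered set, and freeze $\sa$, $\nabla f$ and the metric on each good cube. By~\eqref{eq:reg}, \eqref{eq:crude} and Cauchy-Schwarz,
\[
\D(f)\leq\sum_{Q\text{ good}}\sa(x_Q)\,\xi_Q\cdot\int_Q\nabla\tilde u+n^{-c}\sqrt{\D(f)\En(u)}.
\]
Write $\En(u;Q)$ for the energy of the edges in $Q$. In the original units, Lemma~\ref{lem:cell}(ii), (iv) and~\eqref{eq:good} give
\[
\Big\|\int_Q\nabla\tilde u\Big\|\leq\sqrt{\frac{\ell^d}{\sa(x_Q)}}\left((1+o(1))\sqrt{\En(u;Q)}+n^{-c}\sqrt{\En(u;2Q)}\right).
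\]
The cubes have disjoint sets of edges, and their doubles have bounded overlap. So Cauchy-Schwarz and~\eqref{eq:riemann} yield
\begin{equation}\label{eq:energy}
\D(f_u)\leq(1+o(1))\En(u)\qquad\text{uniformly in }u\in\RR^n.
\end{equation}

We now use the hypothesis $\sigma\geq(1+\eps)\sigma_*$. It gives $\Lambda_*\leq n^{2/d-c}$. By~\eqref{eq:crude}, we also have
\[
n\|\tilde u-f_u\|_{L^2}^2\leq C\D(\tilde u)/\bar\mu\leq C\Lambda^{-3}nh^{d-2}\En(u).
\]
By~\eqref{eq:reg} and~\eqref{eq:energy}, $nh^2\|\nabla f_u\|_\infty^2\leq n^{o(1)}\En(u)$. Insert these three bounds into~\eqref{eq:mass}. Since $nh^{d-2}=n^{2/d+o(1)}$, we obtain
\begin{equation}\label{eq:close}
\|u-f_u|_X\|^2\leq C\Lambda^{-3}nh^{d-2}\En(u).
\end{equation}

\paragraph{Step 5: Eigenvalues and eigenvectors.}
Let $u$ lie in the span of the first $j$ eigenvectors of $L$. By~\eqref{eq:upper}, the right hand side of~\eqref{eq:close} is at most $C\Lambda^{-2}\|u\|^2$. With~\eqref{eq:gram}, this gives $n\int f_u^2p=(1+o(1))\|u\|^2$. Then~\eqref{eq:energy} and the min-max principle give $\mu_j\leq(1+o(1))\lambda_j(L)$, as required.

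Suppose $p$ is constant. Then $\sa$ is constant too. Let $u^{(1)},\dots,u^{(j)}$ be orthonormal eigenvectors for the first $j$ eigenvalues, and put $\psi_i:=\sqrt{np}\,f_{u^{(i)}}$. These functions are asymptotically orthonormal in $L^2(\M)$, and $\int\|\nabla\psi_i\|^2\leq\nu_i+o(1)$. By Rellich's theorem, every subsequence has a further subsequence that converges in $L^2$ to an orthonormal family with $\int\|\nabla\psi_i\|^2\leq\nu_i$. By induction on $i$ and the Rayleigh principle, its $i$-th member is an eigenfunction for $\nu_i$. So the distance from $\psi_j$ to the eigenspace of $\nu_j$ tends to zero. This eigenspace lies in $\V$, so~\eqref{eq:gram} and~\eqref{eq:close} complete the proof of (b).

\paragraph{Step 6: The normalized Laplacian.}
The eigenvalues of $L_{\rm sym}$ are the min-max values of $\En(u)/u^\top Du$. By (G1), $1\leq D_{ii}\leq Cnh^d$. So (a) and the eigenvalue estimate in (c) carry over at once.

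For (b), define $\V$ and the projection using the weight $\hat p$. It is bounded below and has $C^1$ norm $O((\log n)^d)$, so~\eqref{eq:reg} still holds. For $x$ at distance more than $s$ from $\partial\M$,
\[
\int_\M e^{-\|x-y\|^2/2\sigma^2}p(y)\,dy=(1+o(1))(2\pi\sigma^2)^{d/2}p(x).
\]
The remaining layer is negligible by~\eqref{eq:reg}. Hence $\E\sum_iD_{ii}f(x_i)^2=(1+o(1))\,n\int f^2\hat p$ on $\V$. For two orthonormal basis functions $f,g$, the sum $\sum_iD_{ii}f(x_i)g(x_i)$ has variance $n^{1+o(1)}$ at most, because $w_{12}\leq1$ and $\E[w_{12}\mid x_1]\leq n^{-1+o(1)}$. So~\eqref{eq:gram} holds with the weights $D_{ii}$ and $\hat p$. Steps 3--5 then apply unchanged: their squared relative errors in norm are $O(\Lambda^{-2})$, which absorbs the factor $\max_iD_{ii}$. \qed

\subsection{Proof of Proposition~\ref{prop:perc}}
We use two facts about the unit distance graph on a Poisson process of fixed intensity $\tau$, see~\cite{PP} and~\cite[Chapter 10]{Pen03}.
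\begin{itemize}
\item If $\tau<\tau_c$, a component of diameter at least $S$ meets the unit cube with probability at most $Ce^{-cS}$.
\item If $\tau>\tau_c$, then with probability at least $1-Ce^{-cS}$ the graph induced in a cube of side $S$ has a component that comes within distance one of every face, and no other component has diameter $S/4$ or more.
\end{itemize}
We apply them with $S\asymp(\log n)^4$. The exceptional events then have superpolynomially small probability, as does the event that some cell has more than $Cnh^d$ points. They have a negligible effect on~\eqref{eq:kappa}. Fix $\delta\in(0,1)$.

Let $r=(1-\delta)(\tau_c/\rho)^{1/d}$. All components of the graph of pairs at distance at most $r$ have diameter at most $h$. Choose $\chi$ with $|\chi|\leq h$ so that the summand in~\eqref{eq:kappa} vanishes within each component. All other pairs have weight at most $e^{-r^2/2\sigma^2}$. Hence $\kappa(\rho)\leq(\log n)^Cnh^2e^{-r^2/2\sigma^2}$.

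Let $r=(1+\delta)(\tau_c/\rho)^{1/d}$. Split the torus into $h^{1-d}$ tubes in the first direction, and cover each tube by cubes of side $h$ shifted by $h/2$. The crossing components of consecutive cubes intersect. So each tube contains a closed walk that winds once around the torus, has at most $Cnh^{d-1}$ steps of length at most $r$, and uses each edge at most twice. The increments in~\eqref{eq:kappa} sum to $1$ along this walk. Cauchy-Schwarz in each tube gives $\kappa(\rho)\geq(\log n)^{-C}h^{2-d}e^{-r^2/2\sigma^2}$.

Since $\delta$ is arbitrary, the formula for $\kappa$ follows. The lower bound for $\mu_j$ follows by taking the minimum of $\kappa(np)$ over $\M$. For the upper bound, use $j$ test functions with disjoint supports in an open set where $p\leq(1+\delta)\min p$. \qed

\subsection{Proofs of Proposition~\ref{prop:nec} and Theorem~\ref{thm:sdp}}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:nec}}]
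Let $i\in\Gamma_1$ and $j\in\Gamma_2$ maximize $\delta_i$ and $\delta_j$ in their clusters. Let $v\perp1_{\Gamma_1}$ be a unit Fiedler vector of $L_1$, extended by zero. For small $\tau>0$, put
\[
g:=1_{\Gamma_1}-\tau1_{\{i\}}+\tau1_{\{j\}},\qquad g':=1_N-g,\qquad\beta:=\frac1{|\Gamma_1|}+\frac1{|\Gamma_2|},
\]
and
\[
Z_\tau:=\frac{gg^\top}{|\Gamma_1|}+\frac{g'g'^\top}{|\Gamma_2|}+2\tau(1-\tau)\beta\,vv^\top.
\]
Then $Z_\tau\succeq0$ and $Z_\tau1_N=1_N$. Since $\|g\|^2=|\Gamma_1|-2\tau(1-\tau)$ and $\|g'\|^2=|\Gamma_2|-2\tau(1-\tau)$, the trace is $2$. The last term is supported on $\Gamma_1\times\Gamma_1$, where the entries of the first term are at least $(1-\tau)^2/|\Gamma_1|$. So $Z_\tau$ is feasible for small $\tau$. Moreover,
\[
\Tr(LZ_\tau)=\Tr(LX_{\rm rcut})+2\tau\beta\,(v^\top Lv-\delta_i-\delta_j)+O(\tau^2).
\]
Optimality of $X_{\rm rcut}$ forces $\delta_i+\delta_j\leq v^\top Lv\leq\lambda_2(L_1)+\delta_i$. This is the first inequality. The second follows by symmetry.
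\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sdp}}]
Let $\gamma:=\Delta_*^2/2\sigma^2$, so that $\gamma\geq\frac2d\log n$. By Theorem~\ref{thm:main}(a), w.h.p.
\[
\min_a\lambda_2(L_a)=e^{-(1+o(1))\gamma}.
\]
By (G4) and~\eqref{eq:range}, we have $t=o(\Delta_*)$ and $\Delta_*=o(h)$.

If $\Delta\geq(1+\eps)\Delta_*$, then (G1) gives
\[
\max_i\delta_i\leq Cnh^de^{-\Delta^2/2\sigma^2}+ne^{-h^2/2\sigma^2}\leq e^{-(1+\eps)\gamma}.
\]
So~\eqref{eq:spc} holds.

Now fix two points, one on each manifold, at distance $\Delta$. Since $nt^d\to\infty$, w.h.p.\ each of them has a sample point of its own cluster within distance $t$. If $\Delta\leq(1-\eps)\Delta_*$, the weight between these two sample points is at least $e^{-(\Delta+2t)^2/2\sigma^2}\geq e^{-(1-\eps)\gamma}$. Both maxima in Proposition~\ref{prop:nec} then exceed $\min_a\lambda_2(L_a)$, so $X_{\rm rcut}$ is not a minimizer.
\end{proof}

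\end{document}
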